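# The Doubly Exponential Worst-Case Cost of Vertex Exploration in the Rahimian–Mehrotra Algorithm for Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The disjunctive cutting plane algorithm of Rahimian and Mehrotra (2020) solves a bilinear program to tolerance $\epsilon$ in finitely many iterations by separating all near-optimal vertices of each relaxation. We determine the order of its worst-case complexity in exact arithmetic, with orthonormal bases fixed in advance. For every strictly convex or polyhedral projection norm and every small $\epsilon$, we construct an instance with nine variables and a bounded number of constraints on which the algorithm generates $2^{2^{\Omega(1/\epsilon)}}$ irredundant cuts. The same instance works for every exploration width $\gamma\le 1/8$. The growth is forced by a sum-product inequality. Conversely, for $\gamma>0$ the number of iterations is polynomial in $1/\epsilon$, $1/\gamma$, and the magnitudes of the initial relaxation and the objective. In fixed dimension, the number of cuts is therefore at most doubly exponential.

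**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Worst-case complexity, Sum-product estimates

## 1 Introduction

We consider bilinear programs in the lifted form

$$\min\{c^\top z \mid z=(x,y,W)\in\mathcal K,\ W=xy^\top\},\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\mathcal K$ is a polytope in $\mathbb R^N$, $N=n+m+nm$.

Saxena et al. (2010) derive cuts for nonconvex quadratic constraints from disjunctions of secant inequalities, and Fampa and Lee (2018) adapt these cuts to (1). Rahimian and Mehrotra (2020) obtain a finitely convergent algorithm by generating such cuts at every vertex whose objective value is within $\gamma$ of the current bound. This *vertex exploration* goes back to Owen and Mehrotra (2001), who use it for mixed-integer linear programs. The convergence proof is a compactness argument and gives no bound on the number of iterations or cuts. Rahimian and Mehrotra note that full exploration is expensive, and suggest tuning $\gamma$ to control its cost.

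Quantitative results are known for other procedures. Kojima and Takeda (2001) bound the number of iterations of successive convex relaxation methods. Basu et al. (2020) give three-dimensional integer programs that need a number of cuts from variable disjunctions that is exponential in the input length. Bhardwaj and Narayanan (2026a,b) show that pure-integer split rank is polynomial, although a split closure in dimension three can have exponentially many facets. We know of no earlier bounds for the algorithm of Rahimian and Mehrotra.

We show that its finite convergence can be strengthened to a doubly exponential bound, and no further. Fix $n\ge4$, $m\ge5$, the bases, and a strictly convex or polyhedral norm. This covers all $\ell_p$ norms. For each small $\epsilon$, Theorem 1 gives an instance on which, for all $\gamma\le1/8$, the relaxation at iteration $t$ has at least

$$2^{(5/4)^t}\ \text{facets},\qquad t=0,1,\dots,\lfloor 1/(20\epsilon)\rfloor .$$

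For the standard bases the instance has $O(\log(1/\epsilon))$ bits, so the number of cuts is triply exponential in its encoding length. Theorem 2 shows that the number of iterations is polynomial, which gives a doubly exponential upper bound on the number of cuts.

More vertices produce more cuts, but many of those cuts could coincide or be redundant. We exclude redundancy by making the cuts tangent to parabolas. We limit coincidences by making the points of tangency correspond to two sumsets, which cannot both be small by a theorem of Elekes et al. (2000).

Section 2 reviews the algorithm and shows that it can need $\Omega(\epsilon^{-2})$ iterations. Section 3 constructs the instance and computes its cuts. Section 4 proves the two theorems, and Section 5 concludes.

**Notation and Definitions:** We write $[d]=\{1,\dots,d\}$ and $A+B=\{a+b\mid a\in A,\ b\in B\}$. The norm in the projection problem is $\|\cdot\|$, and $\|\cdot\|_2$ is the Euclidean norm. A *kink* of a function of one variable is a point where it is not differentiable. Constants in asymptotic notation may depend on $n$, $m$, the bases, and the norm.

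## 2 The Algorithm of Rahimian and Mehrotra (2020)

### 2.1 Disjunctive Cuts and Vertex Exploration

Fix orthonormal bases $\{u_i\}$ of $\mathbb R^n$ and $\{v_j\}$ of $\mathbb R^m$. For a pair $a=(i,j)$, let

$$p_a=\tfrac12(u_i^\top x+v_j^\top y),\qquad q_a=\tfrac12(u_i^\top x-v_j^\top y),\qquad r_a=u_i^\top(W-xy^\top)v_j .$$

Consider a polytope $S\subseteq\mathcal K$ and a point $\hat z\in S$. Let $\beta_{1,1}$ and $\beta_{1,3}$ be the minimum and maximum of $p_a$ on $S$, and let $\beta_{1,2}=p_a(\hat z)$. Define $\beta_{2,1},\beta_{2,2},\beta_{2,3}$ from $q_a$ in the same way. For $k,l\in[2]$, the $(k,l)$ *disjunct* consists of the points of $S$ with

$$\begin{gathered}\beta_{1,k}\le p_a\le\beta_{1,k+1},\qquad \beta_{2,l}\le q_a\le\beta_{2,l+1},\\ -(q_a-\beta_{2,l})(\beta_{2,l+1}-q_a)\le r_a\le(p_a-\beta_{1,k})(\beta_{1,k+1}-p_a).\end{gathered}\tag{2}$$

These are the sets (8) of Rahimian and Mehrotra (2020), rewritten using $u_i^\top Wv_j=r_a+p_a^2-q_a^2$. Let $\mathcal P_a(S,\hat z)$ be the convex hull of the four disjuncts. It contains every feasible point of $S$, and it excludes $\hat z$ if $\hat z$ is a vertex with $r_a(\hat z)\ne0$.

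To separate such a vertex, the algorithm finds a point $z^*\in\mathcal P_a(S,\hat z)$ nearest to $\hat z$. The *cut* is $\alpha^\top(z-z^*)\ge0$, where $\alpha$ is a subgradient of $\|\cdot-\hat z\|$ at $z^*$ that certifies the optimality of $z^*$. We use only the following two properties, so our results hold for every choice of $z^*$ and $\alpha$.

- **(C1)** The cut is valid for $\mathcal P_a(S,\hat z)$ and tight at $z^*$.
- **(C2)** Every $z$ satisfying the cut has $\|z-\hat z\|\ge\|z^*-\hat z\|$.

The following is Algorithm 2 of Rahimian and Mehrotra (2020).

**Algorithm 1.** Set $S^0=\mathcal K$. For $t=0,1,\dots$, while $S^t\neq\emptyset$:

1. Let $\underline z^t=\min_{z\in S^t}c^\top z$, and let $\Omega^t$ be the set of vertices $\hat z$ of $S^t$ with $c^\top\hat z\le\underline z^t+\gamma$.
2. If some $\hat z\in\Omega^t$ has $c^\top \hat z\le\underline z^t+\epsilon$ and $|r_a(\hat z)|\le\epsilon$ for all $a$, return it.
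3. For every $\hat z\in\Omega^t$ and every $a$ with $|r_a(\hat z)|>\epsilon/4$, generate the cut from $\mathcal P_a(S^t,\hat z)$. If this set is empty, report infeasibility.
4. Obtain $S^{t+1}$ by adding these cuts to $S^t$.

### 2.2 Motivating Example

Even with a single product, the number of iterations can be large.

**Proposition 1.** *Let $n=m=1$, write $W=w$, and minimize $-w$ with $\mathcal K=\{y=0,\ |w|\le1-|x|\}$. For every norm, every $\gamma\ge0$, and every $0<\epsilon<1/2$, Algorithm 1 with the standard bases does not stop at any iteration $t<(42\epsilon)^{-2}$.*

*Proof.* We work in the $(x,w)$-plane. Every relaxation contains the feasible segment $[-1,1]\times\{0\}$. If the separated point has $x=b$, the disjunction therefore reads $4|w|\le(1+x)(b-x)$ for $x\le b$, and $4|w|\le(x-b)(1-x)$ for $x\ge b$.

Fix $t\ge1$. Let $\mu=1/(8\sqrt{3t})$ and $g_k(x)=\mu(1-x^2)-64k\mu^3$. We claim that $S^k$ contains $(x,\max\{0,g_k(x)\})$ for all $|x|\le1$. This is clear for $k=0$.

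Suppose it holds for $k$. These points satisfy the disjunction when $|x-b|\ge8\mu$ or $|x|=1$. The remaining values of $x$ form an interval of length at most $16\mu$, and on this interval the chord of $g_k$ is at least $g_k-64\mu^3=g_{k+1}$. The hull of the disjuncts also contains the feasible segment, so it contains $(x,\max\{0,g_{k+1}(x)\})$ for all $|x|\le 1$. This proves the claim.

Hence $\max_{S^t}w\ge g_t(0)=2\mu/3\ge1/(21\sqrt t)$. Stopping requires $\max_{S^t}w\le2\epsilon$, which also rules out $t=0$. □

We next show that the size of the relaxation can be raised to a power greater than one at each iteration of a long run.

## 3 A Hard Instance and Its Separating Inequalities

In this section $n=4$, $m=5$, the bases are standard, and the norm is strictly convex or polyhedral. Let $N_0=0$ in the first case. In the second case, let $N_0$ be the number of faces of the unit ball. Assume that $T:=\lfloor1/(20\epsilon)\rfloor\ge\max\{2,N_0\}$, and put

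$$\Delta=\frac1{2T},\qquad U_t=1-t\Delta\quad(-1\le t\le T),\qquad h_t=U_{t-1}U_t\quad(0\le t\le T).$$

Then $\Delta\le1/4$, $\Delta/20<\epsilon\le\Delta/10$, $U_t\ge1/2$, and $1/4<h_t\le5/4$.

### 3.1 Construction

The polytope $\mathcal K$ lies in an eight-dimensional affine subspace with coordinates $s$, $h$, and $\xi_i,\zeta_i$ for $i\in[3]$. Set $\xi_4=\zeta_4=0$. For a number $M\ge1$ chosen below, the subspace is given by

$$\begin{aligned}&x_i=s+\xi_i-M,\qquad y_i=s-\xi_i-M &&(i\in[4]),\\ &W_{ii}=h+\zeta_i-M(x_i+y_i)-M^2&&(i\in[4]),\\ &W_{ij}=h-\Delta s-M(x_i+y_j)-M^2&&(i,j\in[4],\ i\ne j),\\ &y_5=0,\qquad W_{45}=\Delta s/4,\qquad W_{i5}=0&&(i\in[3]).\end{aligned}\tag{3}$$

Points, directions, interiors, and cuts are taken within this subspace. For distinct $i,j\in[4]$, the residuals are

$$r_{ii}=h+\zeta_i+\xi_i^2-s^2,\qquad r_{ij}=h-\Delta s-(s+\xi_i)(s-\xi_j),\qquad r_{45}=\Delta s/4,\tag{4}$$

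and all other residuals vanish. Moreover, $p_{ii}=s-M$, $q_{ii}=\xi_i$, and $p_{45}=q_{45}=(s-M)/2$.

For a direction $d=(d_s,d_h,d_\xi,d_\zeta)$, let $\|d\|$ be the norm of its image under the linear part of (3). Define

$$|d|_M=\max_{i\in[3]}\max\{|d_s|,\ |d_h-2Md_s|,\ M|d_{\xi_i}|,\ |d_{\zeta_i}|\}.$$

**Lemma 1.** *There is an integer $\Lambda\ge1$, depending only on the norm, such that $\|d\|\le\|d'\|$ implies $|d|_M\le\Lambda|d'|_M$.*

*Proof.* Write $\tilde d=d_h-2Md_s$. The coordinates of the image of $d$ that can be nonzero are

$$d_s\pm d_{\xi_i},\qquad \tilde d+d_{\zeta_i},\qquad \tilde d-\Delta d_s-M(d_{\xi_i}-d_{\xi_j}),\qquad \Delta d_s/4.$$

Since $d_{\xi_4}=d_{\zeta_4}=0$, their largest absolute value lies between $|d|_M/3$ and $4|d|_M$. The result follows from the equivalence of $\|\cdot\|$ and $\|\cdot\|_\infty$ on $\mathbb R^N$. □

We now fix

$$M=10^4\Lambda/\Delta,\qquad H=3M\Delta,\qquad \omega=10^{-4}\Delta^3,\qquad \kappa=\omega/10 .$$

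The last parameter, $\sigma$, is chosen to avoid the flat faces of the norm. For $0\le t<T$, $i\in[3]$, and $\tau\in\mathbb R$, define a linear function and its dual norm by

$$\ell_{t,i,\tau}=h+\zeta_i+2\tau\xi_i-U_ts,\qquad \psi_{t,i}(\tau)=\max_{\|d\|\le1}\ell_{t,i,\tau}(d).$$

**Lemma 2.** *There is an integer multiple $\sigma$ of $3\omega$ in $[\Delta/2000,\Delta/1000]$ such that no $\psi_{t,i}$ has a kink within distance $\omega$ of $\pm\sigma(3-h_t)$.*

*Proof.* For a strictly convex norm the maximizer is unique, so $\psi_{t,i}$ has no kinks. For a polyhedral norm, $\psi_{t,i}$ is a maximum of affine functions indexed by the vertices of a section of the unit ball. It therefore has at most $N_0$ kinks.

Each kink excludes an interval of positive values of $\sigma$ of length at most $2\omega$, and hence at most one multiple of $3\omega$. At most $3TN_0$ multiples are excluded, while at least $\lfloor20T^2/3\rfloor>3TN_0$ are available. □

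Let $\rho(h)=\sigma(3-h)$ and $\rho_t=\rho(h_t)$. Since $h_t-h_{t+1}=2\Delta U_t\ge\Delta$, we have

$$\tfrac74\sigma\le\rho_t\le\tfrac{11}4\sigma,\qquad \rho_{t+1}-\rho_t\ge\sigma\Delta\ge20\omega,\qquad \sigma M\ge5\Lambda.\tag{5}$$

**Construction 1.** *Let $(i,j,k)$ range over the cyclic shifts of $(1,2,3)$. Consider the constraints*

$$s\ge0,\qquad h\ge-H,\tag{6}$$

$$-\rho(h)+\kappa(\zeta_j+\xi_k)\le\xi_i\le\rho(h)+\kappa(\xi_j+\xi_k),\qquad \zeta_i\ge-\rho(h),\tag{7}$$

*and, for finite sets $\mathcal T_i^t\subset\mathbb R$, the level-$t$ constraints*

$$s\le U_t,\qquad h\le U_{t-1}s,\tag{8}$$

$$h+\zeta_i+2\tau\xi_i-\tau^2\le U_{t-1}s\qquad(i\in[3],\ \tau\in\mathcal T_i^t).\tag{9}$$

*The polytope $\mathcal K$ is defined by (3), (6), (7), and the level-$0$ constraints with $\mathcal T_i^0=\{-\sigma,0,\sigma\}$. The objective is to minimize $-h$.*

The variable $s$ acts as a clock, since its upper bound will fall by $\Delta$ at each iteration. Each such step makes the algorithm approximate three new parabolas by tangents of the form (9). Constraints (7) feed the corners of two of these approximations into the third. The shift by $M$ leaves the disjunctions unchanged, but it directs the projections into the interior of the relaxation.

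The origin $s=h=\xi_i=\zeta_i=0$ lies in $\mathcal K$ and has zero residuals, so the instance is feasible. Constraints (6) and (8) bound $s$ and $h$. Constraint (9) with $\tau=0$ gives $\zeta_i\le5/4-h$. Since $\kappa<1/4$, constraints (7) then show that all eight coordinates are $O(1)$ on $\mathcal K$. At points of $\mathcal K$ with $h\ge0$, the same reasoning gives

$$-3\sigma\le\zeta_i\le\tfrac54,\qquad|\xi_i|\le4\sigma,\qquad \kappa|\xi_j+\xi_k|\le2\kappa,\qquad\kappa|\zeta_j+\xi_k|\le2\kappa.\tag{10}$$

### 3.2 Near-Optimal Extreme Points

**Definition 1.** *For $t\le T$, the relaxation $S^t$ is **regular** if it is defined by (6), (7), and the constraints of levels $0,\dots,t$, where each $\mathcal T_i^{t'}$ is a nonempty finite subset of $[-\rho_{t'}+2\omega,\ \rho_{t'}-2\omega]$.*

By (5), $S^0$ is regular. For a regular $S^t$, let

$$\varphi_i(\xi)=\min_{\tau\in\mathcal T_i^t}(\tau^2-2\tau\xi)=\operatorname{dist}(\xi,\mathcal T_i^t)^2-\xi^2 .$$

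This function is concave, piecewise linear, and $6\sigma$-Lipschitz. Its set of kinks $B_i^t$ consists of the midpoints of consecutive elements of $\mathcal T_i^t$, so $|B_i^t|=|\mathcal T_i^t|-1$.

**Lemma 3.** *Let $S^t$ be regular and $0\le\gamma\le1/8$.*

*(i) Every vertex with $h\ge1/8$ has $s=U_t$ and $h=h_t$. These vertices form $\Omega^t$.*

*(ii) Let $(i,j,k)$ be a cyclic shift of $(1,2,3)$, and let $b\in B_j^t$ and $b'\in B_k^t$. Let $\xi_j=b$ and $\xi_k=b'$, and let $\xi_i$ be an element of $B_i^t$ or one of*

$$\rho_t+\kappa(b+b'),\qquad-\rho_t+\kappa(\varphi_j(b)+b').\tag{11}$$

*Then the point with these coordinates, $s=U_t$, $h=h_t$, and $\zeta_l=\varphi_l(\xi_l)$ for $l\in[3]$, belongs to $\Omega^t$.*

*(iii) If all $B_i^t$ are nonempty, every level-$t$ inequality (9) defines a distinct facet of $S^t$.*

*Proof.* Consider a point that satisfies the level-$t$ constraints and has $h\ge1/8$ and $|\xi_l|\le4\sigma$ for all $l$. We first show that it satisfies all constraints of levels $t'<t$ strictly. We have $s\ge1/10$, which settles (8). For (9), any $\tau$ satisfies

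$$h+\zeta_i+2\tau\xi_i-\tau^2\le h+\zeta_i+\xi_i^2\le U_{t-1}s+\operatorname{dist}(\xi_i,\mathcal T_i^t)^2\le U_{t-1}s+49\sigma^2<U_{t'-1}s .$$

(i) Take a vertex with $h\ge1/8$. Since $h\le h_t$, we have $\rho(h)\ge\rho_t$. For fixed $i$, consider the three inequalities (7) and the level-$t$ tangents (9).

- By (10), the two bounds on $\xi_i$ cannot both be active.
- At most two tangents are active, because $\tau\mapsto\tau^2-2\tau\xi_i$ takes each value at most twice.
- If two tangents are active, then $\xi_i$ is the mean of their parameters. Thus $|\xi_i|\le\rho_t-2\omega$, and neither bound on $\xi_i$ is active.
- If some tangent is active, then $\zeta_i\ge-\xi_i^2>-\rho(h)$.

So at most two of these inequalities are active for each $i$. A vertex needs eight active inequalities, and (6) and the earlier levels are inactive. Both level-$t$ inequalities (8) are therefore active, and exactly eight inequalities are active in total.

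The point $s=U_t$, $h=h_t$, $\xi=\zeta=0$ lies in $S^t$, so the maximum of $h$ is $h_t>1/4$. This identifies $\Omega^t$.

(ii) The point has $|\xi_l|\le4\sigma$ and $|\zeta_l|\le49\sigma^2$. It satisfies (6) and the level-$t$ constraints, and hence the earlier levels. It satisfies (7) because kinks have absolute value at most $\rho_t-2\omega$, and the values (11) are the two bounds on $\xi_i$. Its active constraints determine, in order, $s$, $h$, $(\xi_j,\zeta_j)$, $(\xi_k,\zeta_k)$, and $(\xi_i,\zeta_i)$. It is therefore a vertex.

(iii) Each level-$t$ tangent is active at a vertex from (ii) with $\xi\in B_1^t\times B_2^t\times B_3^t$. Exactly eight inequalities are active at that vertex, so each defines a facet. Distinct tangents have distinct hyperplanes. □

**Lemma 4.** *Under the assumptions of Lemma 3, Algorithm 1 does not stop at iteration $t$. At each $\hat z\in\Omega^t$ it generates cuts for exactly the pairs $(4,5)$ and $(i,i)$, $i\in[4]$. Moreover, $0<r_{ii}(\hat z)\le2\Delta$.*

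*Proof.* At $\hat z$ we have $r_{45}=\Delta U_t/4\ge\Delta/8>\epsilon$, so step 2 does not return. Step 3 does not stop because the instance is feasible. By (4) and (10),

$$\epsilon/4<\Delta/2-3\sigma\le r_{ii}=\Delta U_t+\zeta_i+\xi_i^2\le\Delta+49\sigma^2\le2\Delta .$$

Since $h_t-\Delta U_t=U_t^2$, distinct $i,j\in[4]$ have $|r_{ij}|\le8\sigma+16\sigma^2<\Delta/80<\epsilon/4$. □

### 3.3 Projection Problem

In this subsection, $t<T$, $0\le\gamma\le1/8$, $S^t$ is regular, and $\hat z\in\Omega^t$.

**Lemma 5.** *If $0<d_s\le\Delta$ and $|d|_M\le2\Lambda d_s$, then $\hat z-d$ is an interior point of $S^t$.*

*Proof.* We have $Md_s\le d_h\le3Md_s\le H$, so (6) holds strictly at $\hat z-d$. Every other slack strictly increases from $\hat z$ to $\hat z-d$, as follows.

The slack of an upper bound on $s$ increases by $d_s$. The slacks of the other inequalities in (8) and (9), at every level, increase by at least $(M-4\Lambda-2)d_s>0$. In (7), the term $\rho(h)$ increases by $\sigma d_h\ge5\Lambda d_s$, while the remaining terms change by at most $2\Lambda(1+2\kappa)d_s$. □

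**Proposition 2.** *The cut at $\hat z$ for the pair $(4,5)$ is $s\le U_{t+1}$. For the pair $(4,4)$ it is $h\le U_ts$. For a pair $(i,i)$, $i\in[3]$, it is*

$$h+\zeta_i+2\tau\xi_i-\tau^2\le U_ts\quad\text{for some }\tau\text{ with }|\tau-\xi_i(\hat z)|\le\omega/2.\tag{12}$$

*Consequently, $S^{t+1}$ is regular.*

*Proof.* Let $\mathcal P$ be the hull for the pair in question. In each case we find a smooth convex function $g$ with nonvanishing gradient such that $C=\{g\le0\}$ has two properties:

- $C$ contains $\mathcal P$ but not $\hat z$;
- $C$ coincides with $\mathcal P$ near every point of $C$ nearest to $\hat z$.

Then $z^*$ is one of these nearest points. By (C1), the cut is the linearization of $g\le0$ at $z^*$.

The range of $s$ on $S^t$ is $[0,U_t]$, and $\hat z$ lies at its upper end. Let $e$ be the direction with $e_s=1$, $e_h=2M$, and all other entries zero, so that $|e|_M=1$.

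*Case 1. The pair $(4,5)$.* By (2), the $(1,1)$ disjunct requires $\Delta s\le s(U_t-s)$, that is, $s\le U_{t+1}$. The other disjuncts require $s=U_t$ and $r_{45}\le0$, so they are empty. Thus $\mathcal P=S^t\cap C$ for $g=s-U_{t+1}$.

A nearest point $\hat z-d$ of $C$ has $d_s=\Delta$ and $\|d\|\le\|\Delta e\|$. By Lemma 1, $|d|_M\le\Lambda d_s$. By Lemma 5, this point is interior to $S^t$, as required.

*Case 2. A pair $(i,i)$, $i\in[4]$.* Let

$$g=r_{ii}-s(U_t-s)=h+\zeta_i+\xi_i^2-U_ts .$$

Every disjunct satisfies $g\le0$, so $\mathcal P\subseteq C$. Conversely, every point of $S^t\cap C$ with $r_{ii}\ge0$ lies in a disjunct with $k=1$.

Put $\lambda=g(\hat z)/(2M-U_t)$. Then $\hat z-\lambda e\in C$, and $0<\lambda\le2\Delta/M$ by Lemma 4. By Lemma 1, a nearest point $\hat z-d$ of $C$ has $|d|_M\le\Lambda\lambda$. Convexity of $g$ gives

$$(2M-U_t)\lambda=g(\hat z)\le\nabla g(\hat z)^\top d\le(2M-U_t)d_s+3\Lambda\lambda .$$

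Hence $\lambda/2\le d_s\le\Lambda\lambda\le\Delta$, and Lemma 5 shows that $\hat z-d$ is interior to $S^t$. At this point $g=0$, so $r_{ii}=s(U_t-s)>0$. Thus $C$ and $\mathcal P$ coincide near it.

For $i=4$, the function $g$ is linear and the cut is $h\le U_ts$. For $i\in[3]$, the linearization is (12) with $\tau=\xi_i(z^*)$, and

$$|\tau-\xi_i(\hat z)|\le\Lambda\lambda/M\le2\Lambda\Delta/M^2\le\omega/2 .$$

Finally, let $\mathcal T_i^{t+1}$ be the set of all parameters $\tau$ obtained for the pair $(i,i)$. By Lemma 4, the new cuts are exactly the level-$(t+1)$ constraints. By (5), (7), and (10), each parameter satisfies $|\tau|\le\rho_t+2\kappa+\omega/2\le\rho_{t+1}-2\omega$. □

## 4 Worst-Case Complexity

### 4.1 Technical Results

We first show that distinct values in (11) produce distinct cuts.

**Lemma 6.** *In the setting of Section 3.3, fix $i\in[3]$. Consider the vertices in $\Omega^t$ with $\zeta_i=\varphi_i(\xi_i)$ and $\big||\xi_i|-\rho_t\big|\le2\kappa$. If two of them produce the same $\tau$ in (12), they have the same coordinate $\xi_i$.*

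*Proof.* Let $\hat z$ be such a vertex. Write $\xi=\xi_i(\hat z)$, $\ell=\ell_{t,i,\tau}$, and $\psi=\psi_{t,i}$. Since $\tau$ is within $\omega$ of $\pm\rho_t$, Lemma 2 shows that $\psi$ is differentiable at $\tau$.

Write $\hat z-z^*=\delta d$ with $\|d\|=1$. By (C1) and (C2), $z^*$ is a point of the half-space $\{\ell\le\tau^2\}$ nearest to $\hat z$. Hence $\ell(d)=\psi(\tau)$ and $\delta=(\ell(\hat z)-\tau^2)/\psi(\tau)$. The first equality makes $2d_{\xi_i}$ a subgradient of $\psi$ at $\tau$, so $2d_{\xi_i}=\psi'(\tau)$. With $\chi=\psi'(\tau)/(2\psi(\tau))$, we obtain

$$\xi=\tau+\chi\big(\Delta U_t+\varphi_i(\xi)+2\tau\xi-\tau^2\big).\tag{13}$$

The expression in parentheses is at least $\Delta/2-(\xi-\tau)^2$, and $|\xi-\tau|\le\omega/2$. Therefore $|\chi|\le1$. Since $|\tau|\le3\sigma$, the right-hand side of (13) is a $12\sigma$-Lipschitz function of $\xi$. This function is determined by $\tau$ and has at most one fixed point. □

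The next lemma is the convex sum-product estimate of Elekes et al. (2000). To obtain explicit constants, we follow the elementary proof of Ruzsa et al. (2019).

**Lemma 7.** *Let $A=\{a_1<\dots<a_\nu\}$ and $B$ be sets of $\nu\ge2$ real numbers. Suppose that the slopes $(\varphi(a_{l+1})-\varphi(a_l))/(a_{l+1}-a_l)$ strictly decrease. Put $X=A+B$ and $Y=\varphi(A)+B$. Then $|X|+|Y|-1\ge3\nu-2$. If $\nu\ge100$, then also $|X|+|Y|-1\ge\nu^{5/4}/2$.*

*Proof.* The first bound follows from $|X|\ge2\nu-1$ and $|Y|\ge\nu$.

For the second, measure the distance between two elements of $X$, or of $Y$, by the absolute difference of their ranks. For $l\in[\nu-1]$ and $b,b'\in B$, consider the pairs

$$(a_l+b,\ a_{l+1}+b)\in X^2,\qquad(\varphi(a_l)+b',\ \varphi(a_{l+1})+b')\in Y^2 .$$

Together they determine the $l$-th slope, and hence the triple $(l,b,b')$.

Fix $b$ and $b'$. The distances of the first pairs sum to at most $|X|$. The sequence $\varphi(a_l)$ is unimodal, so the distances of the second pairs sum to at most $2|Y|$. For at least half of the indices $l$, the two distances are therefore at most $4|X|/(\nu-1)$ and $8|Y|/(\nu-1)$, respectively.

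There are at most $4|X|^2/(\nu-1)$ such increasing pairs in $X$, and at most $17|Y|^2/(\nu-1)$ such ordered pairs in $Y$. Thus

$$\frac{(\nu-1)\nu^2}{2}\le\frac{68|X|^2|Y|^2}{(\nu-1)^2}.$$

For $\nu\ge100$, this gives

$$|X|+|Y|\ge2\big((\nu-1)^3\nu^2/136\big)^{1/4}\ge0.58\,\nu^{5/4}\ge\nu^{5/4}/2+1.\qquad\square$$

### 4.2 Lower Bound

**Theorem 1.** *Fix $n\ge4$, $m\ge5$, orthonormal bases, and a strictly convex or polyhedral norm. For every sufficiently small $\epsilon>0$, there is a feasible instance of (1) with the following properties.*

*(i) It has $O(1)$ constraints. Its coefficients and the coordinates of the points of $\mathcal K$ are $O(\epsilon^{-2})$. For the standard bases, it is rational with encoding length $O(\log(1/\epsilon))$.*

*(ii) For every $\gamma\in[0,1/8]$, every run of Algorithm 1 reaches iteration $T=\lfloor1/(20\epsilon)\rfloor$.*

*(iii) In each such run and for all $t\le T$, the relaxation $S^t$ has at least $2^{(5/4)^t}$ facets, and $|\Omega^t|\ge8^{(5/4)^t}$.*

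*For a strictly convex norm, any $\epsilon\le1/40$ is sufficiently small.*

*Proof.* Use the coordinates $u_i^\top x$, $v_j^\top y$, and $u_i^\top Wv_j$, and fix those with $i>4$ or $j>5$ at zero. The additional residuals then vanish, and the induced norm is again strictly convex or polyhedral. We may therefore use Construction 1, which satisfies (i).

By Lemma 4 and Proposition 2, the run reaches iteration $T$, and $S^0,\dots,S^T$ are regular. Let $\nu_t=\min_i|B_i^t|$, so that $\nu_0=2$.

Fix $t<T$ and a cyclic shift $(i,j,k)$. The first values in (11) are positive and the second are negative. By Lemma 3(ii), each of them is the coordinate $\xi_i$ of a vertex to which Lemma 6 applies. Hence

$$|\mathcal T_i^{t+1}|\ge|B_j^t+B_k^t|+|\varphi_j(B_j^t)+B_k^t| .$$

Apply Lemma 7 to $\nu_t$ consecutive kinks of $\varphi_j$ and any $\nu_t$ elements of $B_k^t$. This gives

$$\nu_{t+1}\ge3\nu_t-2,\qquad\text{and}\qquad \frac{\nu_{t+1}}{16}\ge\Big(\frac{\nu_t}{16}\Big)^{5/4}\quad\text{if }\nu_t\ge100 .$$

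The first inequality gives $\nu_t\ge3^t+1$, which is at least $2^{(5/4)^t}$ for $t\le4$. If $T\ge5$, it also gives $\nu_5\ge244\ge16\cdot2^{(5/4)^5}$. The second inequality then gives $\nu_t\ge16\cdot2^{(5/4)^t}$ for $5\le t\le T$.

By Lemma 3, $S^t$ has at least $\nu_t$ facets and $|\Omega^t|\ge\nu_t^3$. □

### 4.3 Upper Bound

We now consider an arbitrary instance with $\mathcal K\ne\emptyset$ and an arbitrary norm. Let $R\ge1$ bound $\|z\|_2$ on $\mathcal K$. Let $L\ge1$ be such that $\|z\|\ge\|z'\|$ implies $\|z\|_2\ge\|z'\|_2/L$. For the Euclidean norm, $L=1$.

**Lemma 8.** *If $|r_a(\hat z)|>\epsilon$, then every point $z$ of a disjunct (2) has $\|z-\hat z\|_2\ge\epsilon/(3R)$.*

*Proof.* In each product in (2), one factor is at most $\|z-\hat z\|_2/\sqrt2$ and the other is at most $\sqrt2R$. Thus $|r_a(z)|\le R\|z-\hat z\|_2$. The function $r_a$ is $2R$-Lipschitz on $\mathcal K$, so $|r_a(\hat z)|\le3R\|z-\hat z\|_2$. □

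The proof below compares a curved potential with its tangent. Bhardwaj and Narayanan (2026a) use this device for split closures, where the shifted tangent is itself available as a cut. Algorithm 1 need not generate that tangent, so we use it only to bound the depth of the cut that is generated.

**Theorem 2.** *Let $\gamma>0$, $0<\epsilon\le1$, and $\theta=\min\{\gamma,\epsilon\}$. Algorithm 1 stops after at most $\bar t+1$ iterations, where*

$$\bar t=5184\,L^2R^8\epsilon^{-4}\big(1+R\|c\|_2/\theta\big)^3 .$$

*If $\mathcal K$ is described by $F_0$ inequalities, the algorithm generates at most $F_0^{(N+1)^{\bar t+1}}$ cuts.*

*Proof.* Put

$$\eta=\frac{\epsilon}{3R},\qquad\mu=\frac{\theta}{2R^2},\qquad G=\|c\|_2+2\mu R,\qquad\delta=\frac{\mu\eta^2}{2GL}\le\frac\eta2 .$$

Let $f(z)=c^\top z-\mu\|z\|_2^2$ and $f_t=\min_{S^t}f$. On $\mathcal K$ we have $\|\nabla f\|_2\le G$.

Suppose that iteration $t$ does not stop and that $S^{t+1}\ne\emptyset$. Call a vertex $\hat z$ of $S^t$ *low* if $f(\hat z)\le f_t+\mu\eta^2/2$. A low vertex satisfies $c^\top\hat z\le f_t+2\mu R^2\le\underline z^t+\theta$. It belongs to $\Omega^t$ and was not returned, so $|r_a(\hat z)|>\epsilon$ for some $a$. By Lemma 8, every point $z$ of the corresponding disjuncts satisfies

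$$\nabla f(\hat z)^\top(z-\hat z)=f(z)-f(\hat z)+\mu\|z-\hat z\|_2^2\ge\mu\eta^2/2 .$$

The left-hand side is affine in $z$, so the lower bound also holds at $z^*\in\mathcal P_a(S^t,\hat z)$. Thus $\|z^*-\hat z\|_2\ge\mu\eta^2/(2G)$. By (C2), every point of $S^{t+1}$ is at Euclidean distance at least $\delta$ from every low vertex.

Write $z\in S^{t+1}$ as a convex combination $\sum_l\lambda_lz^l$ of vertices of $S^t$. Then

$$f(z)=\sum_l\lambda_l\big(f(z^l)+\mu\|z^l-z\|_2^2\big)\ge f_t+\mu\delta^2 .$$

Indeed, a low vertex has $\|z^l-z\|_2\ge\delta$, and any other vertex has $f(z^l)>f_t+\mu\eta^2/2\ge f_t+\mu\delta^2$. Hence $f_{t+1}\ge f_t+\mu\delta^2$. Since $f$ varies by at most $2RG$ on $\mathcal K$, every iteration index is at most $2RG/(\mu\delta^2)=\bar t$.

Finally, let $F_t$ be the number of inequalities describing $S^t$. Boundedness gives $F_t\ge N+1>nm$. There are at most $F_t^N$ vertices, so $F_{t+1}\le F_t+nmF_t^N\le F_t^{N+1}$. □

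Combining the two theorems gives the following.

**Corollary 1.** *Fix the dimensions, bases, and norm as in Theorem 1, and fix $\gamma\in(0,1/8]$. Let $\Gamma(\epsilon)$ be the largest number of cuts generated by Algorithm 1 on an instance with $F_0,R,\|c\|_2\le\epsilon^{-3}$. Then, as $\epsilon\to0$,*

$$\Omega(1/\epsilon)\le\log\log\Gamma(\epsilon)\le(1/\epsilon)^{O(1)} .$$

### 4.4 Discussion

The lower bound is large at ordinary tolerances. For the Euclidean norm and $\epsilon=10^{-3}$, the relaxation after 50 iterations has more than $10^{21000}$ facets. Since these are facets, deleting redundant inequalities does not prevent the growth.

Decreasing $\gamma$ does not prevent it either, and scaling the objective replaces $1/8$ by any prescribed bound. Exact ties in the objective are not needed. By Lemma 3(i), every vertex outside $\Omega^t$ is worse than the optimum by more than $1/8$. For $0<\gamma<1/8$, every sufficiently small perturbation of $c$ therefore leaves $\Omega^0,\dots,\Omega^T$ unchanged.

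The cost comes from the exploration rule. The instance itself is easy, since $y_5=0$ forces $s=0$ at every feasible point. Moreover, the proof of Proposition 2 remains valid if only one vertex of $\Omega^t$ is separated. Five cuts per iteration then give the same bounds $-h_0,\dots,-h_T$ as full exploration.

## 5 Conclusion

In fixed dimension, the algorithm of Rahimian and Mehrotra (2020) takes polynomially many iterations and generates at most doubly exponentially many cuts. For strictly convex and polyhedral norms, doubly exponential growth occurs with nine variables. The worst-case number of iterations is at least of order $\epsilon^{-2}$, even on a fixed instance with one product.

Three questions remain open. The first is the exact power of $1/\epsilon$ in Corollary 1. The second is whether a single instance, independent of $\epsilon$, forces doubly exponential growth. The third concerns variants that skip vertices already cut off in the current iteration, or that take their directions from a singular value decomposition. Theorem 1 does not cover these variants.

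## References

Basu, A., M. Conforti, M. Di Summa, and H. Jiang (2020). Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023.

Bhardwaj, A. and V. Narayanan (2026a). A polynomial bound on split rank. arXiv:2611.16231.

Bhardwaj, A. and V. Narayanan (2026b). Split cuts in fixed integer dimensions. arXiv:2611.02169.

Elekes, G., M. B. Nathanson, and I. Z. Ruzsa (2000). Convexity and sumsets. *J. Number Theory 83*(2), 194–201.

Fampa, M. and J. Lee (2018). Efficient treatment of bilinear forms in global optimization. arXiv:1803.07625.

Kojima, M. and A. Takeda (2001). Complexity analysis of successive convex relaxation methods for nonconvex sets. *Math. Oper. Res. 26*(3), 519–542.

Owen, J. H. and S. Mehrotra (2001). A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Program. 89*(3), 437–448.

Rahimian, H. and S. Mehrotra (2020). A finitely convergent disjunctive cutting plane algorithm for bilinear programming. Optimization Online, 2020/01/7594.

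Ruzsa, I., G. Shakan, J. Solymosi, and E. Szemerédi (2019). On distinct consecutive differences. arXiv:1910.02159.

Saxena, A., P. Bonami, and J. Lee (2010). Convex relaxations of non-convex mixed integer quadratically constrained programs: extended formulations. *Math. Program. 124*(1–2), 383–411.
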